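# A short proof of Rockafellar's minimax formula for directional derivatives of the optimal value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an inf-bounded nonlinear program whose data are twice continuously differentiable in the variables and parameters, at a parameter value for which it is feasible. Rockafellar showed that the optimal value has Hadamard directional derivatives, given by a minimax formula, if at each optimal solution a second-order constraint qualification holds and every second-order multiplier vector is a limit of locally augmentable ones. We prove this theorem, and its first-order version, under the original hypotheses, using only compactness and elementary calculus. The main step is to minimize a quadratic penalty function jointly in the variables and in the step length of the parameter.

*Key words:* Optimal value function, Hadamard derivative, second-order multipliers, quadratic penalty.

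## 1. Introduction

Let $V\subset\mathbb R^d$ be open, and let $f_0,\dots,f_m$ be $C^2$ functions on $V\times\mathbb R^n$. Each $v\in V$ determines a problem

$$
\text{minimize } f_0(v,x)\quad\text{subject to}\quad f_i(v,x)\le 0\ \ (1\le i\le s),\qquad f_i(v,x)=0\ \ (s<i\le m).\tag{$P_v$}
$$

Write $p(v)$ for its optimal value and $X(v)$ for its set of optimal solutions. As in [14], we assume *inf-boundedness* throughout: given $v\in V$ and $\beta\in\mathbb R$, there is an $\varepsilon>0$ for which the conditions

$$
|u-v|\le\varepsilon,\quad f_0(u,x)\le\beta,\quad f_i(u,x)\le\varepsilon\ \ (1\le i\le s),\quad |f_i(u,x)|\le\varepsilon\ \ (s<i\le m)\tag{1.1}
$$

define a bounded set of pairs $(u,x)$. In particular, if $(P_v)$ is feasible, then $X(v)\neq\emptyset$ and $p(v)$ is finite. At such a $v$, put

$$
p^+(v;k)=\limsup_{t\downarrow0,\ k'\to k}\frac{p(v+tk')-p(v)}{t},\qquad
p_+(v;k)=\liminf_{t\downarrow0,\ k'\to k}\frac{p(v+tk')-p(v)}{t}.
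$$

When these agree, their common value is the *Hadamard derivative* $p'(v;k)$.

Gol'shtein [9] gave a minimax formula for directional derivatives of $p$ in convex programming. For nonconvex problems, Gauvin and Dubeau [6] obtained upper and lower bounds, which coincide when the multipliers are unique. Rockafellar [14] proved a minimax formula that requires neither convexity nor unique multipliers, and his result is our subject. For related formulas and estimates, see Janin [10], Gollan [8], and Gauvin and Janin [7].

The ordinary and singular Lagrangians are

$$
l(v,x,y)=f_0(v,x)+l_0(v,x,y),\qquad l_0(v,x,y)=\sum_{i=1}^m y_if_i(v,x).
$$

For $x$ feasible in $(P_v)$, let $I(v,x)=\{i\ge1\mid f_i(v,x)=0\}$. The multiplier set $Y^1(v,x)$ consists of the $y\in\mathbb R^m$ with $\nabla_xl(v,x,y)=0$ and

$$
y_i\ge0\quad(1\le i\le s),\qquad y_i=0\quad(i\notin I(v,x)).\tag{1.2}
$$

Using $l_0$ instead of $l$ gives the set $Y_0^1(v,x)$. The condition $Y^1_0(v,x)=\{0\}$ is the dual form of the Mangasarian–Fromovitz constraint qualification.

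With $r>0$, $[a]_+=\max\{a,0\}$, and each $f_i$ evaluated at $(v,x)$, the augmented Lagrangian is the $C^1$ function

$$
L(r,v,x,y)=f_0+\frac1{2r}\sum_{i=1}^s\big([y_i+rf_i]_+^2-y_i^2\big)+\frac1{2r}\sum_{i=s+1}^m\big((y_i+rf_i)^2-y_i^2\big).\tag{1.3}
$$

We call $y$ *locally augmentable*, and write $y\in Y^a(v,x)$, if for all large $r$ the pair $(x,y)$ is a local saddle point of $L(r,v,\cdot,\cdot)$, minimizing in $x$ and maximizing in $y$. Below, ri and cl denote relative interior and closure.

**Theorem 1** (Rockafellar [14, Theorem 1]). *Let $(P_v)$ be feasible, and assume that*

$$
Y_0^1(v,x)=\{0\}\quad\text{and}\quad \operatorname{ri}Y^1(v,x)\subset Y^a(v,x)\qquad\text{for all }x\in X(v).
$$

*Then for each $k\in\mathbb R^d$ the Hadamard derivative exists, is finite, and equals*

$$
p'(v;k)=\min_{x\in X(v)}\ \max_{y\in Y^1(v,x)}\nabla_vl(v,x,y)\cdot k,
$$

*with the minimum and all the maxima attained.*

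Section 2 states the sharper, second-order form of the theorem. Both forms are proved together in Section 3.

The difficulty lies in bounding $p^+$ from above. In [14] the problem is reformulated so that the subgradient estimates of [13] apply. Those estimates rest on nonconvex subdifferential calculus. They yield Lipschitz continuity of $p$ and a bound on its Clarke derivative, which is then localized. For Theorem 1 one can instead use the upper bound of [6], obtained by constructing feasible arcs and applying linear programming duality; see [4, Theorem 4.26] and [3] for extensions. That route does not reach the second-order form, where the required arcs may fail to exist (see the example in Section 2).

We obtain the upper bound from a single penalty argument, in which the step length $t$ is one of the variables of minimization. The derivatives in $x$ produce a second-order multiplier vector, and the derivative in $t$ produces the inequality for $p^+$. No subgradients, implicit function theorem, stability theorem or duality theorem are needed. The Lipschitz continuity of $p$ is neither used nor reproved.

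Several ingredients are borrowed. Deriving multipliers from quadratic penalties is the method of McShane [11]. Its second-order version, with a quartic localizing term and limits of null spaces, is also well known; see [2], [1] and [5]. Ye and Zhang [15] use penalties to estimate subgradients of optimal value functions. Minimizing a linearly tilted function over a segment is the usual device behind mean value theorems, including nonsmooth ones [16]. Our contribution is to combine these devices in one minimization that bounds $p^+$ directly. The lower bound was already elementary in [14], and for it we give Rockafellar's argument.

## 2. Second-order multipliers

We recall the multiplier sets of [13, 14]. Fix a feasible solution $x$ of $(P_v)$, and for $(u,z)\in V\times\mathbb R^n$ put

$$
M(u,z)=\{w\in\mathbb R^n\mid \nabla_xf_i(u,z)\cdot w=0\ \text{ for all } i\in I(v,x)\}.\tag{2.1}
$$

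Let $\mathcal M(v,x)$ be the set of all limits of subspaces $M(u^j,z^j)$ along sequences $(u^j,z^j)\to(v,x)$. Convergence of subspaces means pointwise convergence of their distance functions. This is the same as convergence of their orthogonal projectors $P_M$, since $\operatorname{dist}(w,M)^2=|w|^2-w\cdot P_Mw$. The subspaces of $\mathbb R^n$ therefore form a compact metric space, and

$$
\mathcal M(v,x)=\bigcap_{\varepsilon>0}\operatorname{cl}\{M(u,z)\mid |(u,z)-(v,x)|<\varepsilon\}
$$

is nonempty and compact. Define

$$
\tilde Y^2(v,x)=\{y\in Y^1(v,x)\mid \nabla^2_{xx}l(v,x,y)\text{ is positive semidefinite on some }M\in\mathcal M(v,x)\},
$$

and define $\tilde Y_0^2(v,x)$ likewise from $Y^1_0$ and $l_0$.

**Theorem 2** (Rockafellar [14, Theorem 3]). *Let $(P_v)$ be feasible, and assume that*

$$
\tilde Y_0^2(v,x)=\{0\}\quad\text{and}\quad \tilde Y^2(v,x)\subset \operatorname{cl}Y^a(v,x)\qquad\text{for all }x\in X(v).
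$$

*Then for each $k\in\mathbb R^d$ the Hadamard derivative exists, is finite, and equals*

$$
p'(v;k)=\min_{x\in X(v)}\ \max_{y\in \tilde Y^2(v,x)}\nabla_vl(v,x,y)\cdot k,
$$

*with the minimum and all the maxima attained.*

It is convenient to treat ordinary and singular multipliers together. Let $K(v,x)$ be the cone of pairs $(\eta,y)$ such that $\eta\ge0$, $y$ satisfies (1.2), and the function $\eta f_0(v,\cdot)+l_0(v,\cdot,y)$ has, at $x$, zero gradient and a Hessian that is positive semidefinite on some $M\in\mathcal M(v,x)$. This cone is closed, because $\mathcal M(v,x)$ is compact. Its sections at $\eta=1$ and $\eta=0$ are $\tilde Y^2(v,x)$ and $\tilde Y_0^2(v,x)$. Thus the condition $\tilde Y_0^2(v,x)=\{0\}$ says that

$$
\eta>0\quad\text{for every unit vector }(\eta,y)\in K(v,x).\tag{2.2}
$$

In that case $\tilde Y^2(v,x)$ is compact, being the image of these unit vectors under $(\eta,y)\mapsto y/\eta$. The same argument without the Hessian condition shows that $Y^1(v,x)$ is compact when $Y_0^1(v,x)=\{0\}$.

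**Example.** Minimize $|x|^2$ over $x\in\mathbb R^2$ subject to $v-|x|^2\le0$. At $v=0$ the only optimal solution is $x=0$, where $Y_0^1=[0,\infty)$, so Theorem 1 does not apply. Every subspace in $\mathcal M(0,0)$ is nonzero, so $\tilde Y_0^2=\{0\}$ and $\tilde Y^2=[0,1]$. For $y>0$ and small $x$ we have $L(r,0,x,y)=(1-y)|x|^2+\frac r2|x|^4$, whence $(0,1]\subset Y^a$. Theorem 2 gives $p'(0;k)=[k]_+$. For $t>0$ the feasible set of $(P_t)$ lies at distance $\sqrt t$ from the origin, so there is no feasible arc of the form $x(t)=tw+o(t)$.

## 3. Upper and lower bounds

**Theorem 3.** *Let $\bar x\in X(v)$ satisfy $\tilde Y_0^2(v,\bar x)=\{0\}$. Then $\tilde Y^2(v,\bar x)$ is nonempty and compact, and for every $k\in\mathbb R^d$,*

$$
p^+(v;k)\le\max_{y\in\tilde Y^2(v,\bar x)}\nabla_vl(v,\bar x,y)\cdot k.
$$

**Proof.** Compactness was shown in Section 2. Given $k$ and a real number $\alpha<p^+(v;k)$, we shall find $y\in\tilde Y^2(v,\bar x)$ with $\nabla_vl(v,\bar x,y)\cdot k\ge\alpha$. This proves the inequality. It also proves nonemptiness, since $p^+(v;0)\ge0$.

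Choose $t_j\downarrow0$ and $k^j\to k$ with

$$
p(v+t_jk^j)>p(v)+\alpha t_j.\tag{3.1}
$$

We may assume that all the points $v+t_jk^j$ lie in a closed ball about $v$ contained in $V$. Let $B$ be the closed unit ball about $\bar x$, and put

$$
h(x)=|x-\bar x|^4,\qquad Q=\frac12\sum_{i=1}^s[f_i]_+^2+\frac12\sum_{i=s+1}^mf_i^2 .
$$

On $[0,t_j]\times B$ consider

$$
F_j(t,x)=f_0(v+tk^j,x)-\alpha t+h(x)+r_jQ(v+tk^j,x),
$$

where $r_j\ge j$ is so large that $F_j(t_j,x)>p(v)$ for all $x\in B$. Such an $r_j$ exists. Indeed, only the $x\in B$ with $f_0(v+t_jk^j,x)-\alpha t_j\le p(v)$ need attention. They form a compact set, which by (3.1) contains no feasible solution of $(P_{v+t_jk^j})$, so $Q(v+t_jk^j,\cdot)$ is bounded away from zero on it.

Let $(\tau_j,x^j)$ minimize $F_j$ over $[0,t_j]\times B$, and put $u^j=v+\tau_jk^j$. Then $u^j\to v$, and

$$
F_j(\tau_j,x^j)\le F_j(0,\bar x)=p(v),\qquad\text{so}\qquad \tau_j<t_j.\tag{3.2}
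$$

Since $r_j\to\infty$, (3.2) shows that every cluster point $x$ of $(x^j)$ satisfies $Q(v,x)=0$ and $f_0(v,x)+h(x)\le p(v)$. The first relation makes $x$ feasible for $(P_v)$, and the second then forces $h(x)=0$. Hence $x^j\to\bar x$.

Let $I_j$ consist of the indices $i>s$ and those $i\in\{1,\dots,s\}$ with $f_i(u^j,x^j)\ge0$. For large $j$, the point $x^j$ is interior to $B$ and $I_j\subset I(v,\bar x)$. The vector $y^j$ defined by

$$
y_i^j=r_jf_i(u^j,x^j)\quad(i\in I_j),\qquad y^j_i=0\quad(i\notin I_j)
$$

then satisfies (1.2) at $(v,\bar x)$.

Near $(u^j,x^j)$ we have $Q\le\frac12\sum_{i\in I_j}f_i^2$, with equality at that point. So $(\tau_j,x^j)$ is also a local minimizer, on $[0,t_j]\times B$, of the $C^2$ function obtained from $F_j$ by replacing $Q$ with $\frac12\sum_{i\in I_j}f_i^2$. At this minimizer the derivative in $t$ is nonnegative, because $\tau_j<t_j$. The gradient in $x$ vanishes, and the Hessian in $x$ is positive semidefinite. Thus

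$$
\nabla_vl(u^j,x^j,y^j)\cdot k^j\ge\alpha,\tag{3.3}
$$

$$
\nabla_xl(u^j,x^j,y^j)+\nabla h(x^j)=0,\tag{3.4}
$$

$$
P_j\big[\nabla_{xx}^2l(u^j,x^j,y^j)+\nabla^2h(x^j)\big]P_j\succeq0.\tag{3.5}
$$

Here $P_j$ is the orthogonal projector onto the subspace $M(u^j,x^j)$ of (2.1), formed with $I(v,\bar x)$. It annihilates the remaining Hessian term $r_j\sum_{i\in I_j}\nabla_xf_i\,\nabla_xf_i^{\mathsf T}$.

Pass to a subsequence along which $(1,y^j)/|(1,y^j)|$ converges to a unit vector $(\eta,\hat y)$, and $P_j\to P_M$ for some $M\in\mathcal M(v,\bar x)$. Divide (3.4) and (3.5) by $|(1,y^j)|\ge1$ and take limits. Since $\nabla h(\bar x)=0$ and $\nabla^2h(\bar x)=0$, we get $(\eta,\hat y)\in K(v,\bar x)$. By (2.2), $\eta>0$. Therefore $y^j\to y:=\hat y/\eta\in\tilde Y^2(v,\bar x)$, and (3.3) gives $\nabla_vl(v,\bar x,y)\cdot k\ge\alpha$. $\square$

The matching lower bound, and its proof, come from [14, Theorem 7].

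**Theorem 4.** *Let $(P_v)$ be feasible and $p_+(v;k)<\infty$. Then some $\bar x\in X(v)$ satisfies*

$$
p_+(v;k)\ge\nabla_vl(v,\bar x,y)\cdot k\qquad\text{for all }y\in\operatorname{cl}Y^a(v,\bar x).
$$

**Proof.** Choose $v^j=v+t_jk^j$, with $t_j\downarrow0$ and $k^j\to k$, so that $[p(v^j)-p(v)]/t_j\to p_+(v;k)$. Then $\limsup p(v^j)\le p(v)$. By inf-boundedness, for large $j$ there are points $x^j\in X(v^j)$, and they form a bounded sequence. Passing to a subsequence, let $x^j\to\bar x$. By continuity $\bar x$ is feasible for $(P_v)$ and $f_0(v,\bar x)\le p(v)$, so $\bar x\in X(v)$.

It suffices to treat $y\in Y^a(v,\bar x)$. Fix $r$ for which $(\bar x,y)$ is a local saddle point, and write $G(u,x)=L(r,u,x,y)$. Stationarity in $y$ gives $[y_i+rf_i(v,\bar x)]_+=y_i$ for $1\le i\le s$. Hence, by (1.3),

$$
G(v,\bar x)=p(v),\qquad \nabla_vG(v,\bar x)=\nabla_vl(v,\bar x,y).
$$

Local minimality in $x$ gives $G(v,x^j)\ge p(v)$ for large $j$. Formula (1.3) also shows that $G\le f_0$ at feasible points, so $G(v^j,x^j)\le p(v^j)$. By the mean value theorem, for some $u^j$ between $v$ and $v^j$,

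$$
\frac{p(v^j)-p(v)}{t_j}\ \ge\ \frac{G(v^j,x^j)-G(v,x^j)}{t_j}\ =\ \nabla_vG(u^j,x^j)\cdot k^j.
$$

The right side tends to $\nabla_vl(v,\bar x,y)\cdot k$. $\square$

**Proof of Theorems 1 and 2.** For $x\in X(v)$, let $Y(x)$ denote $Y^1(v,x)$ in the case of Theorem 1, and $\tilde Y^2(v,x)$ in the case of Theorem 2. In both cases $Y(x)$ is compact, by Section 2, and

$$
\tilde Y_0^2(v,x)=\{0\},\qquad \tilde Y^2(v,x)\subset Y(x)\subset\operatorname{cl}Y^a(v,x).
$$

For Theorem 1, this holds because $0\in\tilde Y_0^2\subset Y_0^1$ and because the convex set $Y^1$ lies in the closure of its relative interior [12, Theorem 6.3].

Fix $k$. By Theorem 3, each $Y(x)$ is nonempty, and the finite number

$$
\varphi(x)=\max_{y\in Y(x)}\nabla_vl(v,x,y)\cdot k
$$

is at least $p^+(v;k)$. Since $X(v)\ne\emptyset$, it follows that $p_+(v;k)<\infty$. Theorem 4 now provides $\bar x\in X(v)$ such that

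$$
\varphi(\bar x)\le p_+(v;k)\le p^+(v;k)\le\varphi(x)\qquad\text{for all }x\in X(v).
$$

Thus $\bar x$ minimizes $\varphi$ over $X(v)$. Taking $x=\bar x$ shows that $p'(v;k)$ exists and equals $\varphi(\bar x)$. $\square$

## References

[1] R. Andreani, G. Haeser, A. Ramos and P.J.S. Silva, "A second-order sequential optimality condition associated to the convergence of optimization algorithms", *IMA Journal of Numerical Analysis* 37 (2017) 1902–1929.

[2] A.V. Arutyunov, "Second-order conditions in extremal problems. The abnormal points", *Transactions of the American Mathematical Society* 350 (1998) 4341–4365.

[3] K. Bai and J.J. Ye, "Directional derivative of the value function for parametric set-constrained optimization problems", arXiv:2311.03604 (2023).

[4] J.F. Bonnans and A. Shapiro, *Perturbation analysis of optimization problems* (Springer, New York, 2000).

[5] E.H. Fukuda, G. Haeser and L.M. Mito, "On the weak second-order optimality condition for nonlinear semidefinite and second-order cone programming", arXiv:2208.03076 (2022).

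[6] J. Gauvin and F. Dubeau, "Differential properties of the marginal function in mathematical programming", *Mathematical Programming Study* 19 (1982) 101–119.

[7] J. Gauvin and R. Janin, "Directional behaviour of optimal solutions in nonlinear mathematical programming", *Mathematics of Operations Research* 13 (1988) 629–649.

[8] B. Gollan, "On the marginal function in nonlinear programming", *Mathematics of Operations Research* 9 (1984) 208–221.

[9] E.G. Gol'shtein, *Theory of convex programming*, Translations of Mathematical Monographs 36 (American Mathematical Society, Providence, RI, 1972).

[10] R. Janin, "Directional derivative of the marginal function in nonlinear programming", *Mathematical Programming Study* 21 (1984) 110–126.

[11] E.J. McShane, "The Lagrange multiplier rule", *American Mathematical Monthly* 80 (1973) 922–925.

[12] R.T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, NJ, 1970).

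[13] R.T. Rockafellar, "Marginal values and second-order necessary conditions for optimality", *Mathematical Programming* 26 (1983) 245–286.

[14] R.T. Rockafellar, "Directional differentiability of the optimal value function in a nonlinear programming problem", *Mathematical Programming Study* 21 (1984) 213–226.

[15] J.J. Ye and J. Zhang, "Enhanced Karush–Kuhn–Tucker condition and weaker constraint qualifications", *Mathematical Programming* 139 (2013) 353–381.

[16] D. Zagrodny, "Approximate mean value theorem for upper subderivatives", *Nonlinear Analysis* 12 (1988) 1413–1428.
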